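# Few Sweeps of ART in One Random Order: Regularization and Parameter Choice with Poisson Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove that underrelaxed ART, with its equations shuffled once and then used cyclically, follows Showalter's regularization method in mean square. The regularized leverages must be small, but the relaxation parameter need only be below an inverse squared logarithm, whatever the norm of the matrix. We also prove an oracle inequality for a safeguarded form of the randomized Kullback–Leibler functional of Santos and De Pierro, minimized jointly over the relaxation parameter and the number of sweeps. It requires comparable row norms, comparable and at least logarithmic Poisson means, and a bound on the product of the two parameters. For a parallel-beam scanner with polylogarithmic counts per line, polylogarithmically many sweeps then match Showalter's method at its best parameter in the corresponding range, up to a factor close to one and a polylogarithmic remainder.

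**Keywords:** ART, Kaczmarz method, single shuffle, Poisson noise, stopping criterion, Positron Emission Tomography.

**Mathematics Subject Classification:** 65F22, 65F10, 62G05.

## 1 Introduction

Image reconstruction from projections leads to a large ill-conditioned system

$$Kx+\epsilon=b,\tag{1.1}$$

where $K$ is an $m\times n$ matrix with nonzero rows $a_i^t$ and $\epsilon$ is noise. Put $u_i=a_i/\|a_i\|$ and $y_i=b_i/\|a_i\|$. Let $A$ have rows $u_i^t$, and let $G=A^tA$. A well understood way to regularize (1.1) is to stop the flow

$$x'(t)=A^t(y-Ax(t)),\qquad x(0)=x^0,\tag{1.2}$$

at a finite time (Showalter, 1967). Its explicit discretization, Landweber's method, is stable only for steps below $2/\|G\|$. It therefore needs at least $t\|G\|/2$ passes through the data to reach time $t$.

The Algebraic Reconstruction Technique, or ART (Gordon, Bender and Herman, 1970), treats one equation at a time, in a fixed cyclic order. Herman and Meyer (1993) found that it gives good emission images in very few sweeps if the order is well mixed and the relaxation parameter $\omega$ is well chosen. Santos and De Pierro (2009) stopped it by minimizing REKL, an estimate of the Kullback–Leibler risk based on one random probe. With $\omega=0.025$ their rule chose 4 to 7 sweeps, and they suggested using the same functional to choose $\omega$ as well. Their theorem concerns the expectation of REKL at a fixed parameter. It does not say why so few sweeps suffice, or whether the minimizer of REKL is a good choice.

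The existing theory for a fixed order does not answer these questions. Censor, Eggermont and Gordon (1983) treat the limit $\omega\to0$ for a fixed matrix. Semi-convergence and rates under deterministic noise are studied in (Elfving, Hansen and Nikazad, 2014; Kindermann and Leitão, 2014). Worst-case convergence bounds appear in (Oswald and Zhou, 2017; Yu and Diakonikolas, 2026). Those of Oswald and Zhou cover preshuffled orders, but stop improving once $\omega$ exceeds about $1/\|G\|$. There are also matrices on which the unrelaxed method has the same slow worst-case rate in every order (Sun and Ye, 2021). The shuffle-once bounds of Mishchenko, Khaled and Richtárik (2020) need steps of order $1/m$ unless each summand is strongly convex, which a single equation is not when $n>1$.

A regularization theory does exist for stochastic gradient methods (Lin and Rosasco, 2017; Jin and Lu, 2019; see also Jahn, Pillaud-Vivien and Schertzer, 2026). We take from it the idea of comparing with a deterministic gradient method. That comparison uses a fresh random row at every step. In ART no fresh randomness is left after the first sweep.

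As for the choice of parameter, optimality of unbiased risk estimates for linear methods and quadratic loss goes back to (Li, 1986), and for randomized traces to (Girard, 1991). Massa and Benvenuto (2021) prove asymptotic unbiasedness of a Poisson functional related to REKL. The influence matrices of ART are nonsymmetric and can have large norm, so they need a separate argument.

Our main result, Theorem 3.1, bounds the distance between ART in one random order and the flow (1.2). Under a leverage condition it allows $\omega$ up to a multiple of $1/\log^2(2mk)$, where $k$ is the number of sweeps. One sweep can thus do the work of about $\omega\|G\|$ Landweber steps. Section 2 describes the model and the tools, and Section 3 proves this theorem. Section 4 proves the oracle inequality for REKL and combines the two results for tomography. Section 5 discusses the limitations.

## 2 The PET Problem and Mathematical Preliminaries

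In Positron Emission Tomography (PET) the $b_i$ are independent Poisson counts with means $\mu_i$, and $\epsilon=b-\mu$. A sweep of ART applies the updates

$$x\leftarrow x+\omega\,(y_i-u_i^tx)\,u_i\tag{2.1}$$

once each, in a given order. We write $x^k$ for the result of $k$ sweeps from a fixed $x^0$, all in the same order. We take $0<\omega<1$ and put $\gamma=-\log(1-\omega)\ge\omega$.

The overlap of the rows is measured by

$$\rho=\max_i\sum_j\langle u_i,u_j\rangle^2,\qquad \rho_\gamma=\max_i u_i^tG(I+\gamma G)^{-1}u_i,\qquad \kappa=\frac{\rho\,\operatorname{rank}K}{m}.\tag{2.2}$$

Clearly $1\le\rho\le m$ and $\rho_\gamma\le\min(\rho,1/\gamma)$. Since $\operatorname{Tr}G=m$ and $\operatorname{Tr}G^2\le m\rho$, we have $1\le\kappa\le m$. We shall see that $\kappa=O(\log n)$ for a parallel-beam scanner.

In Section 4 we assume that, for known $\beta$ and $B$,

$$\beta\le\mu_i\le B\beta,\qquad 1\le\|a_i\|\le B\qquad(i=1,\dots,m).\tag{2.3}$$

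The lower bound on the row norms only fixes the units of $x$.

ART can produce negative projections, whose logarithms are undefined, so REKL needs a safeguard. Let $[z]=\min(\max(z,\beta),B\beta)$, and define

$$\varphi(z)=\log\beta+\int_\beta^z\frac{ds}{[s]},\qquad \psi(z)=\beta+\int_\beta^z\frac{s\,ds}{[s]},\qquad \ell(g)=\sum_i\int_{\mu_i}^{g_i}\frac{s-\mu_i}{[s]}\,ds.$$

On $[\beta,B\beta]$ we have $\varphi(z)=\log z$ and $\psi(z)=z$. When all $g_i$ lie in this interval, $\ell(g)$ is the Kullback–Leibler distance $\sum_i(\mu_i\log(\mu_i/g_i)-\mu_i+g_i)$. For every $g$,

$$\frac{\|g-\mu\|^2}{2B\beta}\le\ell(g)\le\frac{\|g-\mu\|^2}{2\beta}.\tag{2.4}$$

The vector $g=g(\omega,k)=Kx^k$ is an affine function of $b$. Let $H$ be its linear part. With one probe $w\sim\mathcal N(0,I)$, independent of everything else and common to all $(\omega,k)$, set

$$\mathrm{REKL}(\omega,k)=\frac1m\sum_i\big(\psi(g_i)-b_i\varphi(g_i)\big)+\frac{w^t\operatorname{diag}(b_i/[g_i])\,Hw}{w^tw}.\tag{2.5}$$

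When the projections lie in $[\beta,B\beta]$, this is the functional of Santos and De Pierro with the difference quotient replaced by its limit. The vector $Hw$ is obtained by running ART from zero on the data $w$.

We need two standard tools. Let $\tau_1,\dots,\tau_m$ be independent, let $E_i$ integrate out $\tau_i$, and put $D_i=I-E_i$. A square integrable function with values in a Hilbert space has *degree at most $Q$* if it is a sum of functions of at most $Q$ of the $\tau_i$ each. For such functions $\xi,\xi_1,\dots,\xi_m$,

$$\sum_iE\|D_i\xi\|^2\le Q\,E\|\xi\|^2,\qquad E\Big\|\sum_iD_i\xi_i\Big\|^2\le Q\sum_iE\|\xi_i\|^2.\tag{2.6}$$

Indeed, the orthogonal decomposition $\xi=\sum_{|S|\le Q}\xi_S$ of (Efron and Stein, 1981) satisfies $D_i\xi=\sum_{S\ni i}\xi_S$. This gives the first inequality. The second follows by applying the Cauchy–Schwarz inequality to $\sum_{i\in S}(\xi_i)_S$.

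Next, let $Z$ have independent centered coordinates with bounded subexponential norms. For a fixed vector $v$, a fixed matrix $M$ and $z\ge1$, each of the inequalities

$$|v^tZ|\le Cz\|v\|,\qquad |Z^tMZ-E(Z^tMZ)|\le Cz^2\|M\|_F\tag{2.7}$$

holds with probability at least $1-2e^{-z}$. Here $\|\cdot\|_F$ is the Frobenius norm and $C$ depends only on the subexponential bound. The first is Bernstein's inequality. The second follows from Proposition 1.1 of (Götze, Sambale and Sinulis, 2021). Both apply to $w$, and to $\epsilon/\sqrt\beta$ when (2.3) holds with $\beta\ge1$.

## 3 Main Theoretical Result

In this section the data are arbitrary and only the order is random.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $k\ge1$, $t=\gamma k$ and $L=\log(2mk)$. Suppose that*

$$\gamma\le\frac c{L^2},\qquad \max_i u_i^t(G+t^{-1}I)^{-1}u_i\le\frac cL.\tag{3.1}$$

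*Draw one uniformly random order of the rows and use it in every sweep. Then, for every fixed $y$ and $x^0$,*

$$E\left(\|A(x^k-x(t))\|^2+\frac{\|x^k-x(t)\|^2}{1+t}\right)\le C\gamma^2(\rho_\gamma+L)L^4\,\|y-Ax^0\|^2.\tag{3.2}$$

The second condition in (3.1) bounds the leverages, that is, the diagonal of the Tikhonov influence matrix. It holds for every matrix when $t\le c/L$.

The proof regards ART as the flow (1.2) with a random periodic perturbation. We expand in the perturbation to logarithmic order and bound the remainder crudely, a device familiar from random Schrödinger equations (Erdős and Yau, 2000).

**Proof.** Write $|v|_t^2=\|Av\|^2+\|v\|^2/(1+t)$, so that $|v|_t^2\le2m\|v\|^2$. Integrals without limits are over one period $[0,1]$.

*Step 1: ART as a differential equation.* Let $h=1/(4m^2)$, and let the $\tau_i$ be independent and uniform on $\mathbb R/\mathbb Z$. Let $p_i(s)$ be the 1-periodic function equal to $1/h$ on the arc $[\tau_i,\tau_i+h)$ and zero elsewhere. Then $\int p_i=1$, and $E_ip_i(s)=1$ for every $s$. Consider

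$$X'(s)=\gamma\sum_ip_i(s)\,(y_i-u_i^tX(s))\,u_i,\qquad X(0)=x^0.$$

With probability at least $1-m^2h=3/4$, the arcs are disjoint and avoid $0$. In that event, crossing the $i$-th arc multiplies the $i$-th residual by $e^{-\gamma}=1-\omega$, which is exactly (2.1). Hence $X(k)=x^k$ for the order of the $\tau_i$. By symmetry, this order is uniform conditionally on the event. It therefore suffices to bound $E|\Delta(k)|_t^2$, where $\Delta(s)=X(s)-x(\gamma s)$.

Let $U(s,s')$ be the propagator of $v'=-\gamma\sum_ip_iu_iu_i^tv$. It is a contraction for $s\ge s'$. For a function $f$ with values in $\mathbb C^m$, put

$$\mathcal T_sf=\gamma\int_{-\infty}^sU(s,s')\sum_i(p_i(s')-1)f_i(s')u_i\,ds'.$$

Subtracting the equations for $X(s)$ and $x(\gamma s)$ gives

$$\Delta(k)=\mathcal T_kr,\qquad r(s)=\mathbf 1_{s\ge0}\,e^{-\gamma sAA^t}r_0,\qquad r_0=y-Ax^0.\tag{3.3}$$

We first study an input with a single frequency. Fix $|\theta|\le1/2$, $j\in\mathbb Z$ and $z\in\mathbb C^m$. Put $\zeta=1/k+2\pi\mathrm i\theta$ and $f(s)=e^{(\zeta+2\pi\mathrm ij)s}z$. The function $v(s)=e^{-\zeta s}\mathcal T_sf$ is 1-periodic and solves

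$$v'+(\zeta+\gamma G+\gamma V)v=\gamma\sum_i(p_i-1)e^{2\pi\mathrm ijs}z_iu_i,\qquad V=\sum_i(p_i-1)u_iu_i^t.\tag{3.4}$$

Steps 2 to 4 prove that, for every $s$,

$$E|v(s)|_t^2\le C\gamma^2\|z\|^2\left(\rho_\gamma+L^3+\mathbf 1_{j\ne0}\,\frac{\rho_\gamma+L}{|\zeta|^2}\right).\tag{3.5}$$

*Step 2: three deterministic bounds.* Set

$$Q=\lceil6L\rceil,\quad \nu=\frac1{224Q},\quad L_h=3+2\log\frac1h,\quad d_0=\min\Big(\frac1t,\frac1\nu\Big),\quad d_1=\frac{L_h}\nu.$$

If $c$ is small enough, (3.1) gives

$$u_i^t(G+d_0I)^{-1}u_i\le\nu,\qquad \gamma d_1\le1.\tag{3.6}$$

For a periodic function $v$ with Fourier coefficients $v_l$, define the Hilbert norm

$$\|v\|_*^2=\sum_l\|Av_l\|^2+d_0\|v_0\|^2+d_1\sum_l|l|\,\|v_l\|^2.$$

It satisfies $\int|v|_t^2\le\|v\|_*^2$.

A scalar function $f$ of mean zero satisfies $\int p_i|f|^2\le L_h\sum_l|l||f_l|^2$. To see this, bound the part with $|l|\le1/h$ uniformly by the Cauchy–Schwarz inequality, and use $p_i\le1/h$ and Parseval's identity for the rest. Applying this to $u_i^t(v-v_0)$, and (3.6) to $u_i^tv_0$, we obtain

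$$\int p_i|u_i^tv|^2\le2\nu\|v\|_*^2.\tag{3.7}$$

Let $\Gamma=\gamma(d/ds+\zeta+\gamma G)^{-1}$, acting on periodic functions. It multiplies the $l$-th coefficient by $\gamma(\zeta_l+\gamma G)^{-1}$, where $\zeta_l=\zeta+2\pi\mathrm il$. For $\lambda\ge0$,

$$|\zeta_0+\gamma\lambda|\ge\gamma(\lambda+d_0),\qquad |\zeta_l+\gamma\lambda|^2\ge l^2+\gamma^2\lambda^2\ge|l|\gamma\lambda\quad(l\ne0).\tag{3.8}$$

The singular value decomposition of $A$, together with (3.8) and $\gamma d_1\le1$, gives

$$\|\Gamma A^tg\|_*^2\le2\int\|g\|^2\tag{3.9}$$

for every periodic $g$ with values in $\mathbb C^m$.

Finally, let $e$ be a scalar function, and put $f=(p_i-1)e$ and $I_e=\int(p_i+1)|e|^2$. Then $|f_l|^2\le2I_e$ and $\int|f|^2\le I_e/h$. Splitting the sum at $|l|=1/h$ gives

$$\sum_{l\ne0}\frac{|f_l|^2}{|l|}\le2L_hI_e.\tag{3.10}$$

By (3.6) and (3.8), frequency zero contributes at most $\nu|f_0|^2$ to $\|\Gamma(fu_i)\|_*^2$. A frequency $l\ne0$ contributes at most $2\gamma|f_l|^2/|l|$. Since $\gamma L_h\le\nu$,

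$$\|\Gamma((p_i-1)e\,u_i)\|_*^2\le6\nu\int(p_i+1)|e|^2.\tag{3.11}$$

*Step 3: contraction on functions of low degree.* We claim that every random periodic function $v$ of degree at most $Q-1$ in the $\tau_i$ satisfies

$$E\|\Gamma Vv\|_*^2\le\tfrac14E\|v\|_*^2.\tag{3.12}$$

Normalize so that $E\|v\|_*^2=1$. Put $e_i=u_i^tv$ and $\xi_i=\Gamma((p_i-1)e_iu_i)$. Each $\xi_i$ has degree at most $Q$, and

$$\Gamma Vv=\sum_iD_i\xi_i+\sum_iE_i\xi_i.$$

Applying (3.7) to $D_iv$ and then using (2.6), we get

$$\Theta:=\sum_iE\int p_i|D_ie_i|^2\le2\nu\sum_iE\|D_iv\|_*^2\le2\nu Q.$$

The function $E_ie_i$ does not depend on $\tau_i$, so $E\int p_i|E_ie_i|^2=E\int|E_ie_i|^2\le E\int|e_i|^2$. Hence

$$\sum_iE\int(p_i+1)|e_i|^2\le3E\int\|Av\|^2+2\Theta\le4.$$

Now (2.6) and (3.11) give $E\|\sum_iD_i\xi_i\|_*^2\le24\nu Q$.

The other sum equals $\Gamma A^tg$, where

$$g_i=E_i[(p_i-1)e_i]=E_i[p_iD_ie_i].$$

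Since $E_ip_i(s)=1$, we have $|g_i|^2\le E_i[p_i|D_ie_i|^2]$. By (3.9), $E\|\sum_iE_i\xi_i\|_*^2\le2\Theta\le4\nu Q$. The left side of (3.12) is thus at most $2(24+4)\nu Q=1/4$.

*Step 4: proof of (3.5).* Define

$$v^1=\sum_iz_i\,\Gamma\big((p_i-1)e^{2\pi\mathrm ijs}u_i\big),\qquad v^{q+1}=-\Gamma Vv^q.$$

The function $v^q$ has degree at most $q$. By (3.12), $E\|v^q\|_*^2\le4^{1-q}E\|v^1\|_*^2$ for $q\le Q$.

The remainder $\tilde v=v-\sum_{q\le Q}v^q$ solves (3.4) with right side $-\gamma Vv^Q$. Take the real part of the inner product with $\tilde v$ and integrate over a period. Since $G+V\ge0$ and $\operatorname{Re}\zeta=1/k$,

$$\|\tilde v\|_{L^2}\le k\gamma\|Vv^Q\|_{L^2}\le k\sqrt m\,h^{-1}\|v^Q\|_*.$$

It follows that $E\int|\tilde v|_t^2\le32k^2m^64^{1-Q}E\|v^1\|_*^2\le E\|v^1\|_*^2$. The triangle inequality then gives

$$E\int|v|_t^2\le9E\|v^1\|_*^2.\tag{3.13}$$

The summands of $v^1$ are independent and centered, so their mean squares add. The Fourier coefficients of $(p_i-1)e^{2\pi\mathrm ijs}$ have modulus at most one, and the coefficient at $l=j$ vanishes. The squared norm of the $i$-th summand is $|z_i|^2$ times the sum of three contributions.

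- The terms $\|Av_l\|^2$ with $l\ne0$ give at most $C\gamma^2\rho_\gamma$, because $\sum_{l\ne0}(l^2+\gamma^2\lambda^2)^{-1}\le C/(1+\gamma\lambda)$.
- The terms with weight $d_1$ give at most $4\gamma^2d_1L_h\le C\gamma^2L^3$, by (3.10).
- Frequency zero is absent if $j=0$. Otherwise it gives at most $C\gamma^2(\rho_\gamma+d_0)/|\zeta|^2$. Here we use $|\zeta|^2(1+\gamma\lambda)\le C|\zeta+\gamma\lambda|^2$, which holds because $\operatorname{Re}\zeta>0$ and $|\zeta|\le4$.

As $d_0\le CL$, (3.13) proves (3.5) on average over $s$. Adding $s_0$ to all the $\tau_i$ preserves their joint law and replaces $v(s)$ by $e^{2\pi\mathrm ijs_0}v(s-s_0)$. Therefore $E|v(s)|_t^2$ does not depend on $s$, and (3.5) follows.

*Step 5: summing over frequencies.* The Fourier transform of $e^{-s/k}r(s)$ is

$$\hat r(\xi)=(1/k+2\pi\mathrm i\xi+\gamma AA^t)^{-1}r_0,\qquad \|\hat r(\xi)\|\le\frac{\|r_0\|}{|1/k+2\pi\mathrm i\xi|}.$$

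Let $M=km^6$. The frequencies $|\xi|>M+1/2$ have total $L^2$ norm at most $\|r_0\|/\sqrt M$. Since $U$ is a contraction,

$$|\mathcal T_kf|_t\le C\gamma m^3\sqrt k\,\|e^{-s/k}f\|_{L^2(\mathbb R)}.$$

These frequencies thus contribute at most $C\gamma\|r_0\|$ to (3.3).

For the others, write $\xi=\theta+j$ and apply Minkowski's integral inequality and (3.5), with $z=\hat r(\xi)$. Note that $|e^{\zeta k}|=e$. Since $\int_{-1/2}^{1/2}|\zeta|^{-1}d\theta\le CL$ and $\sum_{1\le|j|\le M}|j|^{-1}\le CL$,

$$\big(E|\Delta(k)|_t^2\big)^{1/2}\le C\gamma\|r_0\|\Big(1+L\sqrt{\rho_\gamma+L^3}+L^2\sqrt{\rho_\gamma+L}\Big).$$

This implies (3.2). □

**Remark.** In general the bound is sharp up to logarithms, and it does not hold for all orders. Take $n=1$, all $u_i=1$, $x^0=0$ and $\gamma m\to\infty$. Let half of the $y_i$ be $1$ and half be $-1$. The flow stays at zero, while $x^k$ is an exponentially weighted average of the data. In a random order, $E\|Ax^k\|^2\sim\gamma\|y\|^2/2$, and $\gamma^2\rho_\gamma\sim\gamma$. In the sorted order, $\|Ax^k\|^2\sim\|y\|^2$.

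The bound also fails if rows are drawn with replacement. For $A=I$ and $t\le c/L$, the binomial fluctuation in the number of visits to a row gives a mean square error of order $k\gamma^2\|r_0\|^2$. In (3.2) the dependence on $k$ is only logarithmic.

## 4 Application to Positron Emission Tomography

From now on we assume (2.3). Constants $C$ depend only on $B$ and may change from line to line. We begin with two results that hold for every order. The first controls the norm of the influence matrix of ART.

**Lemma 4.1.** *If $k\omega\rho\le1/4$, then $\|H\|^2\le2B^2\sqrt\kappa\,\|H\|_F$.*

**Proof.** The update (2.1) replaces the component $u_i^tx$ by $(1-\omega)u_i^tx+\omega y_i$. By convexity, it increases $\|x\|^2$ by at most $\omega y_i^2$. A run from zero that visits each row at most $k$ times therefore ends with

$$\|x\|^2\le k\omega\|y\|^2.\tag{4.1}$$

Hence $\|H\|^2\le B^2k\omega\|G\|\le B^2k\omega\sqrt{m\rho}$.

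We have $H_{ii}=\omega\sum_{l=1}^ku_i^tU_lu_i$, where $U_l$ is the product of the factors $I-\omega u_ju_j^t$ that follow the $l$-th visit to row $i$. The vector $u_i-U_lu_i$ is the result of a run from zero with data $Au_i$. By (4.1), its squared norm is at most $k\omega\rho\le1/4$. Thus $H_{ii}\ge k\omega/2$, and

$$\|H\|_F\ge\frac{\operatorname{Tr}H}{\sqrt{\operatorname{rank}K}}\ge\frac{k\omega}2\sqrt{\frac{m\rho}\kappa}.$$

The two bounds give the result. □

**Theorem 4.2.** *Assume (2.3), and let $0<\eta\le1$, $m\ge C$ and $\beta\ge C\eta^{-2}\log m$. Fix any order of the rows. Let $\mathcal P$ be a fixed set of at most $m^4$ pairs $(\omega,k)$ with $k\omega\rho\le1/4$. Let $\hat g$ be the projection vector at a minimizer of (2.5) over $\mathcal P$. Then, with probability at least $1-1/m$,*

$$\ell(\hat g)\le(1+\eta)\min_{\mathcal P}\ell(g(\omega,k))+C\eta^{-1}\kappa\log^8m.\tag{4.2}$$

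**Proof.** Put $z=7\log m$. We apply (2.7) a bounded number of times for each pair. We also use $w^tw\ge m/2$ and the Bernstein bound $\max_i|\epsilon_i|\le C\sqrt{\beta z}$, which implies $b_i\le C\beta$. All these inequalities hold together with probability at least $1-1/m$.

Fix a pair. Write $d=g-\mu=f+H\epsilon$ with $f$ deterministic, and put

$$R=\|f\|^2/\beta+\|H\|_F^2.$$

Then $E\|d\|^2\ge\beta R$, and (2.7) gives

$$\big|\,\|d\|^2-E\|d\|^2\big|\le Cz^2\beta\,\|H\|\sqrt R.\tag{4.3}$$

By Lemma 4.1 and Young's inequality, the right side is at most $Cz^2\beta\kappa^{1/4}R^{3/4}\le\beta(R/2+C\kappa z^8)$. With (2.4), this yields

$$R\le C\big(\ell(g)+\kappa z^8\big).\tag{4.4}$$

Let $M=\operatorname{diag}(b_i/[g_i])H$. Let $T_0=\sum_i(\psi(\mu_i)-b_i\varphi(\mu_i))$, which does not depend on the pair. Then

$$m\,\mathrm{REKL}-T_0-\ell(g)=T_1+T_2+T_3+T_4,$$

where

$$\begin{aligned}
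T_1&=-\sum_i\epsilon_i\big(\varphi(g_i)-\varphi(\mu_i)-d_i/\mu_i\big),\\
T_2&=\operatorname{Tr}H-\sum_i\epsilon_id_i/\mu_i+\sum_iH_{ii}\epsilon_i/\mu_i,\\
T_3&=\sum_iH_{ii}b_i\big(1/[g_i]-1/\mu_i\big),\\
T_4&=\frac m{w^tw}\,w^t\Big(M-\frac{\operatorname{Tr}M}mI\Big)w.
\end{aligned}$$

The function $\varphi'$ is Lipschitz with constant $\beta^{-2}$. Therefore

$$|T_1|\le C\sqrt{z/\beta}\;\ell(g),\qquad |T_3|\le C\sqrt{R\,\ell(g)/\beta}.$$

The term $T_2$ is a sum of centered linear and quadratic forms in $\epsilon$, so $|T_2|\le Cz^2\sqrt R$ by (2.7). The matrix in $T_4$ has trace zero and Frobenius norm at most $\|M\|_F\le C\sqrt R$. Applying (2.7) to $w$, conditionally on $b$, gives $|T_4|\le Cz^2\sqrt R$.

By (4.4) and the assumption on $\beta$, every pair satisfies

$$|m\,\mathrm{REKL}-T_0-\ell(g)|\le\frac\eta3\,\ell(g)+C\eta^{-1}\kappa z^8.$$

Compare the minimizer of REKL with the minimizer of $\ell$. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, we obtain (4.2). □

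We now combine the two theorems. Fix $0<\eta,\alpha\le1$, and put

$$t_*=\frac{c_0}{\rho\log m},\qquad k_0=\left\lceil\frac{C_1\sqrt{\kappa\beta}\,\log^{5/2}m}{\eta\sqrt\alpha}\right\rceil,\qquad \delta=\frac{\eta\sqrt\alpha}{C_1\log m}.\tag{4.5}$$

Here $c_0$ is a small absolute constant and $C_1$ is a large constant depending on $B$. Let $t_j=t_*(1+\delta)^{-j}$ for $0\le j\le J$, where $J$ is the first index with $t_J\le m^{-2}$. Define

$$\omega_j=1-e^{-t_j/k_0},\qquad \mathcal P=\{(\omega_j,k):0\le j\le J,\ 1\le k\le k_0\}.$$

The whole search costs $2(J+1)k_0$ sweeps and as many forward projections, where $J=O(\delta^{-1}\log m)$.

**Theorem 4.3.** *Assume (2.3), with $C\eta^{-2}\log m\le\beta\le m$ and $m\ge m_0(B,\eta,\alpha)$. Suppose that $0\le a_i^tx^0\le B\beta$ for all $i$. Shuffle the rows once, independently of the data, and let $\hat g$ be chosen by minimizing REKL over the set $\mathcal P$ above. Then, for each fixed $t\in[0,t_*]$, with probability at least $1-\alpha$,*

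$$\ell(\hat g)\le(1+\eta)\,\ell(Kx(t))+C\eta^{-1}\kappa\log^8m.\tag{4.6}$$

*In particular, this holds at the unknown time that minimizes $E\,\ell(Kx(t))$ on $[0,t_*]$.*

**Proof.** Write $\bar g=Kx(t)$, $\bar r=Er_0$ and

$$S=\beta^{-1}\|e^{-tAA^t}\bar r\|^2+\|I-e^{-tAA^t}\|_F^2.$$

The linear part of $b\mapsto\bar g$ has norm at most $B$, and its quantity $R$ is at least $S/B^2$. Inequality (4.3) applies to $\bar g$ as well. It gives, with probability at least $1-1/m$,

$$S\le C\big(\ell(\bar g)+\log^4m\big).\tag{4.7}$$

Also $\operatorname{Tr}(I-e^{-tAA^t})\ge tm-t^2m\rho/2\ge tm/2$, so

$$S\ge\|I-e^{-tAA^t}\|_F^2\ge\frac{t^2m\rho}{4\kappa}.\tag{4.8}$$

The assumptions imply $E\|r_0\|^2\le Cm\beta^2$.

Let $t'$ be the smallest $t_j$ with $t_j\ge t$. Either $t'\le(1+\delta)t$ or $t'\le m^{-2}$. In the first case, for $\lambda\ge0$,

$$0\le e^{-t\lambda}-e^{-t'\lambda}\le\min\big\{\delta(1-e^{-t\lambda}),\ \delta e^{-t\lambda}\log m+1/m\big\}.$$

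Use the first bound on $r_0-\bar r$ and the second on $\bar r$. This gives

$$\beta^{-1}E\|A(x(t')-x(t))\|^2\le C\delta^2S\log^2m+C.\tag{4.9}$$

In the second case (4.9) also holds, because $\|A(x(t')-x(t))\|\le t'\|G\|\|r_0\|\le\|r_0\|/m$.

Let $g$ be the ART projection vector for the pair with $k=k_0$ and $\gamma=t'/k_0$. For large $m$ we have $\log m\le k_0\le m^2$ and $|\mathcal P|\le m^4$. If $c_0$ is small, (3.1) holds for this pair and Theorem 4.2 applies to $\mathcal P$. Apply Theorem 3.1 conditionally on $b$, and then use (4.8):

$$\beta^{-1}E\|A(x^{k_0}-x(t'))\|^2\le\frac{C\beta\log^5m}{k_0^2}\,t'^2m\rho\le\frac{C\kappa\beta\log^5m}{k_0^2}\,(S+1).$$

Combine this with (4.9), (4.5) and Markov's inequality. With probability at least $1-\alpha/2$,

$$\beta^{-1}\|g-\bar g\|^2\le C\eta^2S/C_1^2+C/\alpha,\tag{4.10}$$

where $C$ does not depend on $C_1$.

Since $|\partial_i\ell(g)|\le|g_i-\mu_i|/\beta$, (2.4) implies

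$$\ell(g)\le\Big(1+\frac\eta6\Big)\ell(\bar g)+\frac C{\eta\beta}\|g-\bar g\|^2.$$

Insert (4.10) and (4.7), and take $C_1$ and then $m_0$ large. We get $\ell(g)\le(1+\eta/3)\ell(\bar g)+C\eta^{-1}\log^4m$. Theorem 4.2, applied conditionally on the order and with $\eta/3$ in place of $\eta$, now gives (4.6). The total probability of failure is at most $\alpha/2+2/m\le\alpha$. □

**Remark.** The quantity $\|I-e^{-tAA^t}\|_F$ increases with $t$. By (4.8), every $t\ge t_*$ has expected loss at least $\operatorname{rank}K/(C\kappa^2\log^2m)$. So the best time lies in $[0,t_*]$ whenever the flow can do better than this. For comparison, if $\mu$ is in the range of $K$, the unregularized limit $t\to\infty$ has expected loss of order $\operatorname{rank}K$.

It remains to evaluate $\kappa$ for a scanner. Take a square of $N\times N$ unit pixels, with $N\ge4$, and $P\ge N$ equally spaced directions. In each direction take parallel lines at unit spacing, and keep those that meet the square in a segment of length at least $N/2$. Let $a_{ij}$ be the length of line $i$ in the half-open pixel $j$.

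**Proposition 4.4.** *For this matrix the row norms differ by a factor of at most 4, and*

$$\kappa\le C\log N,\qquad \|G\|\ge\frac m{8N},$$

*where $C$ is absolute.*

**Proof.** A line crosses at most $2N$ pixels, with length at most $\sqrt2$ in each. Its total length is between $N/2$ and $\sqrt2N$. Hence $N/8\le\|a_i\|^2\le2N$. Every line within distance $N/4$ of the centre is kept, so $m$ is of order $PN$.

Fix line $i$ and a direction at angle $\vartheta$ to it. Each pixel is crossed by at most two lines of that direction, so their products $\langle a_i,a_j\rangle$ sum to at most $4N$. Two lines at angle $\vartheta$ share at most $C\min(N,1/|\sin\vartheta|)$ pixels, which bounds each product. This direction therefore contributes at most $C\min(1,1/(N|\sin\vartheta|))$ to $\sum_j\langle u_i,u_j\rangle^2$.

Summing over directions gives $\rho\le C(P/N)\log N$. As $\operatorname{rank}K\le N^2$, we obtain $\kappa\le C\log N$. Finally, the constant image $\mathbf 1$ satisfies $\langle u_i,\mathbf 1\rangle^2\ge N/8$ and $\|\mathbf 1\|^2=N^2$, which gives the bound on $\|G\|$. □

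For this scanner and fixed $B,\eta,\alpha$, each run in Theorem 4.3 has $O(\sqrt\beta\log^3m)$ sweeps. The entire search has $O(\sqrt\beta\log^5m)$. To cover the same interval $[0,t_*]$, Landweber's method needs at least a constant times $N/\log^2m$ passes.

## 5 Concluding Remarks

Under the stated conditions, a single shuffle makes ART reproduce a classical regularization method, even when $\omega\|G\|$ is large. A single probe is then enough to choose both of its parameters. Besides the comparability of the row norms, the only property of the projection matrix that we used is that $\kappa$ is small.

The constants and the powers of the logarithm are not optimized. The theorems therefore describe how the number of sweeps scales, and do not predict the values 4 to 7 seen in the experiments of Santos and De Pierro. Section 4 concerns the error in the projections and excludes lines with very few counts. We have not treated deterministic orders such as that of Herman and Meyer in Theorem 3.1, or the nonlinear ordered-subsets versions of EM. The representation in Step 1 of its proof may be a useful starting point for both.
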